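# Limits of Robust Tail Index Estimation through an Exponential Regression Model: Outlying Responses versus Outlying Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real tail index can be estimated by fitting an exponential regression model to log-ratios of the largest spacings. Ghosh (2017) robustified this fit and studied contamination of the regression responses in place of contamination of the sample. We ask what any estimator can achieve when $p$ of the $n$ observations and $m$ of the responses are arbitrarily altered. Consistency on all max-domains of attraction is possible if and only if $p=o(n)$ and $m=O(\log\{n/(p+1)\})$. Under a second order condition of order $r$, the bad responses reduce the effective sample size to $n/(m+1)^{1/r}$, with a logarithmic compensation when the index is not positive. We obtain the minimax rate up to a constant for $m\le n^{r/(2+2r)}/\log n$, and up to a logarithm beyond this range. In particular, every rate-optimal estimator can be moved by the order of its whole sampling error by changing one response. All upper bounds are attained by explicit estimators that serve the three types of tails at once.

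**Keywords:** Extreme value theory · Robust methods · Exponential regression model · Minimax rate

## 1 Introduction

Estimates of rare losses in insurance, finance and hydrology rest on a small part of the data, so a few faulty records can decide the outcome. Let $X_1,\dots,X_n$ be independent with a distribution $F$ in the max-domain of attraction $\mathrm{MDA}(\gamma)$. The tail is of Pareto, Gumbel or Weibull type according as the tail index $\gamma$ is positive, zero or negative.

Matthys and Beirlant (2003) estimated all three types through an exponential regression model (ERM), whose responses are scaled log-ratios of the excesses over a high order statistic. Ghosh (2017) replaced their likelihood by the density power divergence (DPD) of Basu et al. (1998). He showed that the influence of each *response* is then bounded, and argued that contaminating the responses is as good a test of robustness as contaminating the *observations*. Robust fits of an ERM for Pareto type tails were given by Vandewalle et al. (2004) and Minkah et al. (2023). Jana et al. (2025) studied the breakdown of DPD estimators for general non-homogeneous responses.

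A separate literature contaminates the observations. Ruckdeschel and Horbenko (2013) found optimally robust estimators in the generalized Pareto model, and Dierckx et al. (2013) combined robustness with bias correction for $\gamma>0$. Without contamination, the optimal rate under a second order condition of order $r$ is $n^{-r/(1+2r)}$ (Hall and Welsh, 1984; Drees, 1998). The closest result to ours is that of Bhattacharya et al. (2019). Their trimmed Hill estimator keeps this rate when $\gamma>0$ and the damage is confined to the top order statistics.

None of these works asks whether robustness in the responses is attainable at all, or at what cost. We answer this question for all estimators based on the responses, with both kinds of contamination present. The two kinds turn out to be very different:

1. Under the domain of attraction condition alone, one can tolerate $o(n)$ bad observations but only $O(\log n)$ bad responses. Theorem 1 gives the exact joint condition.
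2. Under a second order condition, $n^{r/(1+2r)}$ bad observations do not affect the rate, whereas any unbounded number of bad responses does. Theorem 2 gives the joint minimax rate.

The reason is that a domain of attraction contains distributions with many small gaps, and the tail index can be hidden in the few responses that straddle these gaps.

Our lower bounds use the two-point method of Hall and Welsh (1984), with the usual coupling argument for contamination (Chen et al., 2018). The new ingredient is the construction with gaps. Our estimators are built from those of Pickands (1975). Medians of such estimators appear in Castillo and Hadi (1997), and capping is a standard device in robust mean estimation (Lugosi and Mendelson, 2021).

Section 2 describes the model and shows that one observation can break the minimum DPD estimator. Sections 3 and 4 prove the two theorems. Section 5 gives consequences for the choice of threshold, and Section 6 concludes. Two technical lemmas are proved in the appendices.

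## 2 The Exponential Regression Model and Two Kinds of Contamination

Write $X_{[j]}$ for the $j$th largest observation. For $2\le k<n$ the responses are

$$Y_j=j\log\frac{X_{[j]}-X_{[k+1]}}{X_{[j+1]}-X_{[k+1]}},\qquad j=1,\dots,k-1,$$

with $0/0=1$. The ERM treats them as independent exponential variables with means $\theta_j(\gamma)=\gamma/\{1-(j/(k+1))^\gamma\}$. We do not assume that this approximation holds.

A *$(p,m)$-contamination* first replaces at most $p$ observations by arbitrary values. The responses are computed from the new sample $X^*$, and then at most $m$ of them are replaced by arbitrary values in $[0,\infty]$. Both steps may depend on $F$, on $k$, on the sample and on external randomness. Changing $Y_j$ multiplies the $j$ largest excesses by a common factor, so it opens or closes one gap in the data. An *estimator* is a non-random choice of $k$ together with a measurable function $T$ of the contaminated responses.

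### 2.1 Notation and Basic Facts

Put $q(s)=F^{-1}(1-e^{-s})$ and $h_\gamma(v)=\int_0^v e^{\gamma t}dt$. Then $F\in\mathrm{MDA}(\gamma)$ if and only if, for some $a(\cdot)>0$,

$$\{q(s+v)-q(s)\}/a(s)\to h_\gamma(v)\quad\text{as }s\to\infty,\text{ locally uniformly in }v\tag{1}$$

(de Haan and Ferreira, 2006, Theorem 1.1.6). The choice $q=h_\gamma$ gives the generalized Pareto distribution (GPD).

We take $X_i=q(S_i)$ with standard exponential $S_i$. Rényi's representation is $S_{[j]}=\sum_{i=j}^nE_i/i$ with independent standard exponential $E_i$. By Kolmogorov's inequality, uniformly in $n\ge J$,

$$\max_{j\ge J}|S_{[j]}-\log(n/j)|=O_P(J^{-1/2}).\tag{2}$$

Replacing $p$ observations moves ranks by at most $p$:

$$X_{[j+p]}\le X^*_{[j]}\le X_{[j-p]},\qquad p<j\le n-p.\tag{3}$$

For $i<j\le k$ define the block sum $W(i,j)=\sum_{t=i}^{j-1}Y_t/t$. If no response in the block is altered and $X^*_{[j]}>X^*_{[k+1]}$, then

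$$e^{W(i,j)}-1=\frac{X^*_{[i]}-X^*_{[j]}}{X^*_{[j]}-X^*_{[k+1]}}.\tag{4}$$

The population counterpart of (4) is

$$\rho_{v,w}(g)=\frac{h_g(v+w)-h_g(v)}{h_g(v)}=\frac{h_g(w)}{h_{-g}(v)},$$

which increases from $0$ to $\infty$ as $g$ runs through the real line.

### 2.2 The Non-robustness of the Minimum DPD Estimator

For $\alpha>0$, the estimator of Ghosh (2017) minimizes

$$H_k(g)=\sum_{j=1}^{k-1}\theta_j(g)^{-\alpha}\Big\{\frac1{1+\alpha}-\frac{1+\alpha}{\alpha}e^{-\alpha Y_j/\theta_j(g)}\Big\}.$$

**Proposition 1.** *Fix $\alpha>0$, $k\ge3$ and $g_0\in\mathbb R$. If $Y_1>0$ is small enough, every global minimizer of $H_k$ is below $g_0$, whatever the other responses are.*

**Proof:** The mean $\theta_j(g)$ increases in $j$ and $g$, so $H_k\ge-(k-1)(1+1/\alpha)\theta_1(g_0)^{-\alpha}$ on $[g_0,\infty)$. For $g<0$ we have $\theta_1/\theta_j\le j^g$, and hence

$$H_k(g)\le\theta_1^{-\alpha}\Big\{\frac1{1+\alpha}\sum_{j=1}^{k-1}j^{\alpha g}-\frac{1+\alpha}\alpha e^{-\alpha Y_1/\theta_1}\Big\}.$$

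Choose $g$ with $\theta_1(g)=\sqrt{Y_1}$ and let $Y_1\downarrow0$. Then $g\to-\infty$ and the braces have a negative limit, so $H_k(g)\to-\infty$. $\square$

Moving the sample maximum close to the second largest value changes only $Y_1$. One bad value of either kind can therefore send this estimator to $-\infty$, and we need different estimators.

## 3 Robust Estimation on the Full Domain of Attraction

Let $k,p,m$ depend on $n$, and put $\Lambda=\log\{k/(p+1)\}$. We call an estimator *consistent at $F$* if it converges in probability to the tail index of $F$ under every sequence of $(p,m)$-contaminations.

### 3.1 The Estimator

Suppose that $\Lambda\to\infty$ and $m=O(\Lambda)$. Fix $w>0$ so small that $B=\lfloor\Lambda/(2w)\rfloor-1$ exceeds $2m$ for large $n$. Put $j_0=k+1$ and $j_i=\lceil ke^{-iw}\rceil$ for $1\le i\le B+1$. Define

$$\hat\gamma_{\rm med}=\operatorname*{median}_{1\le i\le B}\ \rho_{iw,w}^{-1}\big(e^{W(j_{i+1},\,j_i)}-1\big).$$

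### 3.2 The Exact Condition for Consistency

**Theorem 1.**

*(a) If $k/n\to0$, $\Lambda\to\infty$ and $m=O(\Lambda)$, then $\hat\gamma_{\rm med}$ is consistent at every $F\in\bigcup_{\gamma\in\mathbb R}\mathrm{MDA}(\gamma)$.*

*(b) For any sequence $k$, if some estimator is consistent at every absolutely continuous $F$ in this union, then $\Lambda\to\infty$ and $m=O(\Lambda)$.*

*Hence an estimator consistent on the whole union exists if and only if*

$$p=o(n)\qquad\text{and}\qquad m=O\Big(\log\frac n{p+1}\Big).$$

**Proof:** The last assertion follows from (b), and from (a) with $k=\lceil\sqrt{n(p+1)}\rceil$.

(a) We have $j_{B+1}\ge\sqrt{k(p+1)}$, so $(p+1)/j_{B+1}\to0$. By (2) and (3), $X^*_{[j_i]}$ lies between the two values $q(\log(n/k)+iw\pm o_P(1))$, uniformly in $i$ and in the contamination. Put $d_i=X^*_{[j_{i+1}]}-X^*_{[j_i]}$. Then (1) gives

$$\max_{1\le i\le B}|d_i/d_{i-1}-e^{\gamma w}|\to0\quad\text{in probability.}$$

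For a block without altered responses, (4) equals $d_i/(d_0+\dots+d_{i-1})$. This is increasing in each ratio $d_t/d_{t-1}$, and it equals $\rho_{iw,w}(g)$ when all these ratios are $e^{gw}$. So the estimates from these blocks converge to $\gamma$ uniformly. They form a majority because $B>2m$.

(b) First suppose that $p+1\ge\beta k$ along a subsequence, with $\beta>0$. Under the GPD with index $1+\Delta$, the responses are those of $k$ independent excesses $h_1((1+\Delta)V_i)$, where the $V_i$ are standard exponential. Choose $\Delta>0$ so that $V_1$ and $(1+\Delta)V_1$ are within $\beta/2$ in total variation. Couple the excesses for the indices $1$ and $1+\Delta$ maximally. By Markov's inequality, at most $p$ pairs differ with probability at least $1/2$. Replacing these observations makes the two response vectors equal, which contradicts consistency. Thus $\Lambda\to\infty$.

Next suppose that $u_n=(\Lambda/m)^{1/2}\downarrow0$ along a subsequence, to which we restrict $n$. Define

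$$t_0=0,\qquad t_{i+1}=t_i+\max\{u_n:2\log n\ge t_i\}.$$

Then $t_i\to\infty$, and the lengths of the cells $(t_i,t_{i+1}]$ tend to zero. Fix any two indices $\gamma_0\ne\gamma_1$. For each of them put

$$q(s)=h_\gamma(t_i)+\omega_i(s-t_i)\quad\text{on }(t_i,t_{i+1}],\qquad 0<\omega_i\le\bar\omega_i,$$

where $2\bar\omega_i$ is the minimum of $h'_{\gamma_0}$ and $h'_{\gamma_1}$ over $[t_i,t_{i+1}]$. Each such $q$ defines an absolutely continuous distribution. It belongs to $\mathrm{MDA}(\gamma)$ because $q(s)=h_\gamma(s+o(1))$.

Contaminate as follows. Lower the $p$ largest observations to $X_{[p+1]}$, so that $Y_1=\dots=Y_p=0$. Then set to zero every $Y_j$ with $j>p$ for which $S_{[j]}$ and $S_{[j+1]}$ lie in different cells, provided there are at most $m$ of them. Since $S_{[1]}\le2\log n$ with probability tending to one and $S_{[p+1]}-S_{[k+1]}=O_P(\Lambda)$, their number is $O_P(1+\Lambda/u_n)=o_P(m)$.

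It remains to remove the information in the other responses. Use the same $S_1,\dots,S_n$ for both indices, and let $i_0$ be the cell of $S_{[k+1]}$. Responses within cell $i_0$ depend on the $S$'s alone. Responses within a cell $i>i_0$ depend only on the $S$'s and on $\omega_i/c_i$, where

$$c_i=h_\gamma(t_i)-X_{[k+1]}\in\big[\tfrac12\{h_\gamma(t_i)-h_\gamma(t_{i-1})\},\ h_\gamma(t_i)\big].$$

So the values of $\log c_i$ for the two indices differ by at most a non-random $C_i\ge1$.

Draw the $\log\omega_i$ independently and uniformly from $[\log\bar\omega_i-2^{i+2}C_i,\ \log\bar\omega_i]$. Given the $S$'s, couple the two sequences so that they agree for $i\le i_0$. For $i>i_0$, couple them so that $\omega_i/c_i$ agrees except with probability at most $2^{-i-2}$. Both sequences keep their prescribed law and remain independent of the $S$'s.

The contaminated response vectors now coincide with probability at least $3/4-o(1)$. But by dominated convergence, a consistent estimator would tend to $\gamma_0$ under the first mixture and to $\gamma_1$ under the second. This is a contradiction. $\square$

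When $m/\Lambda$ is unbounded, the proof shows that one cannot even distinguish two given tail indices.

## 4 Optimal Rates under a Second Order Condition

Fix $A,r>0$ and a compact interval $\Gamma$ of positive length. Let $\mathcal F_\gamma$ consist of all $F$ such that, for every $s\ge1$ and some $a(s)>0$,

$$|q(s+v)-q(s)-a(s)h_\gamma(v)|\le Ae^{-rs}a(s),\qquad0\le v\le3.\tag{5}$$

This is (1) with a rate. For large enough $A$ it covers any distribution satisfying the usual second order condition with a rate function of order $O(t^{-r})$. With $r=\gamma$ it also covers Pareto data rounded to integers.

Let $\mathcal R_n(p,m)$ be the infimum of all $t$ for which some estimator satisfies $P(|T-\gamma|>t)\le1/4$ for all $\gamma\in\Gamma$, all $F\in\mathcal F_\gamma$ and all $(p,m)$-contaminations. Put

$$N=\frac n{(m+1)^{1/r}},\qquad \varepsilon=\max\Big\{N^{-r/(1+2r)},\ \Big(\frac{p+m}N\Big)^{r/(1+r)}\Big\}.$$

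Define $\bar\varepsilon$ in the same way with $p+m\log(1/\varepsilon)$ in place of $p+m$. Let $\lambda=1$ if $\Gamma$ contains a positive number, and $\lambda=\log(m+2)$ otherwise. From now on, $c$, $C$ and all implied constants depend only on $A,r,\Gamma$.

**Theorem 2.** *There is $\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$,*

$$c\,\varepsilon/\lambda\ \le\ \mathcal R_n(p,m)\ \le\ C\,\bar\varepsilon/\lambda.$$

*The lower bound already holds over absolutely continuous distributions.*

The bounds match up to a constant if $m\le n^{r/(2+2r)}/\log n$, or if $m\log n\le p$. In all cases $\bar\varepsilon/\varepsilon\le\{\log(1/\varepsilon)\}^{r/(1+r)}$.

### 4.1 The Estimator

With constants $K_0\ge11$ and $K$ to be chosen, set $\ell_0=N\bar\varepsilon^{1/r}$ and

$$b=\Big\lceil K_0\Big(\frac{\ell_0\bar\varepsilon}{m+1}+\log\frac1\varepsilon\Big)\Big\rceil,\quad B=\Big\lfloor\frac{\ell_0}{4b}\Big\rfloor,\quad\ell=4bB,\quad k=\lceil8\ell(m+1)^{1/r}\rceil.$$

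Form the block sums $W_i=W(\ell+4b(i-1),\ \ell+4bi)$ for $1\le i\le B$, and let $\widetilde W$ be their median. With $v=\log\{k/(2\ell)\}$, define

$$\widehat W=\sum_{i=1}^B\min(W_i,K\widetilde W),\qquad\hat\gamma_{\rm cap}=\rho_{v,\log2}^{-1}\big(e^{\widehat W}-1\big).$$

This is a Pickands type estimator in which unusually large blocks are capped.

### 4.2 Proof of the Upper Bound

The definitions give $\ell_0\ge\varepsilon^{-2}$ and $\ell_0\bar\varepsilon\ge p+m\log(1/\varepsilon)$. For small $\varepsilon_0$ we therefore have $\ell\asymp\ell_0$ and

$$\ell^{-1/2}+\frac{p+mb}\ell+\Big(\frac kn\Big)^r\le C\bar\varepsilon,\qquad\Big(\frac\ell n\Big)^r\le\frac b{K_0\ell},\qquad e^{-b/11}\le\varepsilon.\tag{6}$$

We work on an event of probability at least $7/8$ on which the maximum in (2), with $J=\ell/2$, is at most $C\ell^{-1/2}$. Write $W_i^*$ for the block sums before any response is altered, and $\rho=\rho_{v,\log2}(\gamma)$. Since $v\ge\log4$, we have $\rho\le C$.

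*Step 1: the uncapped sum.* Let $s$ be large and $0\le u\le1$. Applying (5) to $q(s+u+1)-q(s+u)$ from the base points $s$ and $s+u$ gives $a(s+u)=a(s)e^{\gamma u}\{1+O(e^{-rs})\}$. The errors are summable, so this extends to all $u\ge0$. Adding increments of length between $1/2$ and $1$, we obtain

$$q(s+u)-q(s)=a(s)h_\gamma(u)\{1+O(e^{-rs})\}\qquad\text{for all }u\ge1/2.$$

Together with (3), (4) and (6), this yields

$$\exp\Big(\sum_iW_i^*\Big)-1=\rho\{1+O(\bar\varepsilon)\}.\tag{7}$$

It also yields $a/(X^*_{[2\ell]}-X^*_{[k+1]})\asymp\rho$, where $a=a(\log\{n/(4\ell)\})$. Let $I_i$ be the interval between the two order statistics of $X^*$ that bound block $i$. Since $W_i^*=\int_{I_i}dx/(x-X^*_{[k+1]})$, we get $W_i^*\asymp\rho|I_i|/a$.

*Step 2: groups of clean spacings.* For $2B\le t<12B$ let $J_t=[X_{[(t+1)b]},X_{[tb]}]$. By (3) these intervals cover all the $I_i$. Let $\bar E_t$ be the mean of the $E_j$ with $tb\le j<(t+1)b$, so that $S_{[tb]}-S_{[(t+1)b]}\asymp\bar E_tb/\ell$. By (5) at $s=\log\{n/(4\ell)\}$ and by (6), a large enough $K_0$ gives

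$$|J_t|\le Ca(1+\bar E_t)/B,\qquad\text{and}\qquad|J_t|\ge ca/B\ \text{ if }\bar E_t\ge1/2.\tag{8}$$

Call $t$ bad if $\bar E_t\notin[1/2,2]$. The Chernoff and Cauchy–Schwarz inequalities give $E[(1+\bar E_t)1_{\{t\text{ bad}\}}]\le4e^{-b/11}$. So, with probability at least $7/8$, the bad groups number at most $C\varepsilon B$ and have total length at most $C\varepsilon a$.

*Step 3: the contaminated blocks.* The interior of $I_i$ contains at most $4b+d_i$ points of the clean sample, where $d_i$ counts removed points and $\sum d_i\le p$. It therefore meets at most $6+d_i/b$ groups. By (8),

$$W_i^*\le C_1\rho/B+\beta_i,\qquad\text{with }\beta_i\ge0\text{ and }\sum_i\beta_i\le C\rho\bar\varepsilon.\tag{9}$$

For a lower bound, break ties so that retained observations keep their order. All but $p/b$ blocks contain at least $3b$ retained observations. The clean ranks of these observations span a whole group, and different blocks give different groups. Hence $W_i^*\ge c_1\rho/B$ for all but $C\bar\varepsilon B$ blocks.

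*Step 4: capping.* Altered responses affect at most $m\le C\bar\varepsilon B$ blocks. It follows that $c_1\rho/B\le\widetilde W\le2C_1\rho/B$. With $K=C_1/c_1$, inequality (9) gives

$$\Big|\widehat W-\sum_iW_i^*\Big|\le\sum_i\beta_i+mK\widetilde W\le C\rho\bar\varepsilon.$$

By (7), $\log\rho_{v,\log2}(\hat\gamma_{\rm cap})=\log\rho+O(\bar\varepsilon)$.

The derivative of $\log\rho_{v,\log2}(g)$ is the sum of the means of two densities, proportional to $e^{gt}$ on $[0,\log2]$ and to $e^{-gt}$ on $[0,v]$. It is at least $c$ on a neighbourhood of $\Gamma$, and at least $cv$ for $g\le1/v$. Thus $|\hat\gamma_{\rm cap}-\gamma|\le C\bar\varepsilon$. If $\gamma\le0$, this improves to $C\bar\varepsilon/v\le C\bar\varepsilon/\log(m+2)$. $\square$

### 4.3 Proof of the Lower Bound

Fix an interior point $\gamma\ne0$ of $\Gamma$, positive if possible, and write $h=h_\gamma$ and $L=\log h$. Put

$$\eta=c_0\varepsilon,\qquad\Delta=\eta/\lambda,\qquad\gamma'=\gamma+\Delta,$$

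where the small constant $c_0$ is chosen last. The constants $C$ below do not depend on $c_0$. In this subsection and Appendix A we redefine $\ell=N\varepsilon^{1/r}$, so that

$$(m+1)(\ell/n)^r=\varepsilon=\max\{\ell^{-1/2},\ (p+m)/\ell\}.\tag{10}$$

Let $k$ be arbitrary. The variables $V_j=S_{[j]}-S_{[k+1]}$, $j\le k$, form an ordered standard exponential sample independent of $S_{[k+1]}$. Under the GPD $F_0$ with index $\gamma$, the responses are $j\{L(V_j)-L(V_{j+1})\}$. The first lemma provides an alternative whose responses have nearly this form once its gaps are closed.

**Lemma 1.** *For small $c_0$ and $\varepsilon_0$ there is an absolutely continuous $F_1\in\mathcal F_{\gamma'}$ with the following property. On an event of probability at least $15/16$ determined by $S_{[k+1]}$, changing at most $m/2$ responses turns the response vector into*

$$j\{L(\chi(V_j))-L(\chi(V_{j+1}))\},\qquad1\le j<k.$$

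*Here $\chi$ is an increasing, absolutely continuous bijection of $[0,\infty)$ depending on $S_{[k+1]}$. For some $t\ge0$, also depending on $S_{[k+1]}$, we have $ke^{-t}\le C\ell$ and*

$$|\log\chi'(v)|\le\begin{cases}C\eta k^{-1/2}\{1+\log_+(1/v)\},&v<t,\\ C\eta,&v\ge t.\end{cases}\tag{11}$$

The second lemma handles the remaining discrepancy among the largest observations.

**Lemma 2.** *Let $y\ge0$. Let $V_1>\dots>V_\nu$ be an ordered sample from a law on $(y,\infty)$ whose hazard rate $\mu$ satisfies $|\mu-1|\le\eta\le1/2$. Then $(L(V_j)-L(V_{j+1}))_{j<\nu}$ can be coupled with a vector whose law does not depend on $\mu$, so that the expected number of differing coordinates is at most $C(\eta\nu+\sqrt\nu)$.*

Condition on $S_{[k+1]}$ under $F_1$, on the event of Lemma 1, and put $y=\chi(t)$. For a standard exponential $V$, the Kullback–Leibler divergence of $\chi(V)\wedge y$ from $V\wedge y$ is

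$$\int_0^te^{-v}\{\chi'(v)-1-\log\chi'(v)\}\,dv\le C\eta^2/k.$$

By Pinsker's inequality, the two samples of size $k$ can be coupled so that they agree below $y$, except with probability $C\eta$. They then have the same number $\nu$ of points above $y$, and $E\nu\le C\ell$.

Given the points below $y$, the others are independent. Their hazard rate is $1$ under $F_0$ and $1+O(\eta)$ under $F_1$. By the same formula, their divergence is $O(\eta^2)$ per point. Let $K_1>1$ be a large constant and distinguish three cases.

1. If $\ell\varepsilon^2\le K_1^2$, Pinsker's inequality couples all these points, except with probability $C\eta\sqrt\ell\le Cc_0K_1$.

2. If $\ell\varepsilon^2>K_1^2$ and $p\ge m$, then $\ell\varepsilon\le2p$ by (10). Couple the points maximally in pairs. The expected number of differing pairs is at most $C\ell\eta\le2Cc_0p$. We replace the corresponding observations under $F_0$.

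3. If $\ell\varepsilon^2>K_1^2$ and $p<m$, then $K_1\sqrt\ell\le\ell\varepsilon\le2m$. Apply Lemma 2 to both samples and glue the two couplings. Responses with $j>\nu$ already agree. So the expected number of differing responses is at most $1+C(\ell\eta+\sqrt\ell)\le Cm(c_0+1/K_1)$. We replace these responses under $F_0$.

In the last two cases the replacement is drawn from its conditional law given the $F_0$ sample, and it is made only when it is within the budget. Choose $K_1$ large and then $c_0$ small. By Markov's inequality, we obtain $(p,m)$-contaminations of $F_0$ and $F_1$ whose response vectors coincide with probability at least $3/4$.

No estimator can then be at distance less than $\Delta/2$ from the true index with probability $3/4$ under both laws. Hence $\mathcal R_n(p,m)\ge\Delta/2$. $\square$

## 5 On the Choice of $k$ and the Cost of Robustness

The following table illustrates Theorem 2 for $r=1$ when $\Gamma$ contains a positive number. Every entry is sharp up to a constant.

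| Bad observations $p$ | Bad responses $m$ | Minimax error |
|---|---|---|
| $0$ | $0$ | $n^{-1/3}$ |
| $n^{1/5}$ | $0$ | $n^{-1/3}$ |
| $0$ | $n^{1/5}$ | $n^{-4/15}$ |
| $n^{1/2}$ | $0$ | $n^{-1/4}$ |
| $n^{1/2}$ | $n^{1/5}$ | $n^{-3/20}$ |
| $0$ | $n^{1/2}$ | $1$ |

A bounded influence function in the responses suggests that each of them moves the estimate by $O(1/k)$. The next result shows the price of such a guarantee. Error bounds in it are understood to hold with probability at least $3/4$, uniformly over $\bigcup_{\gamma\in\Gamma}\mathcal F_\gamma$.

**Corollary 1.**

*(a) Suppose an estimator has error $O(n^{-r/(1+2r)})$ on clean data. Then for large $n$ there are two response vectors that differ in one coordinate and whose estimates differ by at least a constant multiple of $n^{-r/(1+2r)}$.*

*Now let $\Gamma$ contain a positive number.*

*(b) We have $\mathcal R_n(p,m)\to0$ if and only if $(m+1)(p+m+1)^r=o(n^r)$.*

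*(c) Suppose an estimator has error $O(k^{-1/2}+m/k)$ under $(0,m)$-contamination for all $m\le\sqrt k$. Then $k=O(n^{r/(1+r)})$.*

**Proof:** (a) Let $D_n$ be the supremum of the effect of changing one coordinate. Then $\mathcal R_n(0,m)\le O(n^{-r/(1+2r)})+mD_n$. For fixed $m$ and large $n$, Theorem 2 bounds the left side below by

$$c\,(m+1)^{1/(1+2r)}n^{-r/(1+2r)}/\log(m+2).$$

Take $m$ to be a large constant.

(b) The risk is non-decreasing in $p$ and $m$, and a unit change in either alters $\varepsilon$ by a bounded factor. So $\mathcal R_n\ge c\min(\varepsilon,1)$ for large $n$. Since $\bar\varepsilon\le\varepsilon\log(1/\varepsilon)$, the risk tends to zero exactly when $\varepsilon$ does, which is the stated condition.

(c) Use the same lower bound with $m=\lfloor\sqrt k\rfloor$. It gives $k^{-1/2}\ge c\min\{1,(\sqrt k/n^r)^{1/(1+2r)}\}$ for some $c>0$, and the claim follows. $\square$

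For $r=1$, the guarantee in (c) thus forces $k=O(\sqrt n)$, and its bound on clean data is no better than $n^{-1/4}$. The optimal values without it are $k\asymp n^{2/3}$ and $n^{-1/3}$.

These restrictions arise because (1) and (5) impose no local smoothness. Suppose instead that $\gamma\in\Gamma$, that $q$ is absolutely continuous, and that $q'(s+v)/q'(s)\to e^{\gamma v}$ locally uniformly. Then (8) holds for every $b$. The proof in Section 4.2 shows that $\hat\gamma_{\rm cap}$, with $k=8\ell=o(n)$, is consistent as soon as $b\to\infty$ and $p+(m+1)b=o(k)$. Under this von Mises type condition, $o(k)$ bad values of either kind can be tolerated.

## 6 Conclusion

Under the standard assumptions of extreme value theory, robustness in the responses of the ERM is much more demanding than robustness in the observations. We have found the exact amount of joint contamination that is compatible with consistency, and the minimax rate under a second order condition.

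Two limitations remain. When $m$ exceeds both $n^{r/(2+2r)}/\log n$ and $p/\log n$, our bounds on the rate may differ by a logarithmic factor, which we have not removed. Also, the tuning of $\hat\gamma_{\rm cap}$ uses $A$, $r$, $\Gamma$ and bounds on $p$ and $m$, and we have not studied a data-driven choice.

## Appendix A: Proof of Lemma 1

Put $\tau=\log(k/\ell)$. If $\tau<3$, take the GPD with index $\gamma'$, together with $\chi(v)=\gamma'v/\gamma$ and $t=0$. So assume $\tau\ge3$, and use the coordinate $u=s-\log(n/k)$. By (10),

$$e^{-rs}=\varepsilon\,e^{r(\tau-u)}/(m+1).\tag{12}$$

*Step 1: a curve with index $\gamma'$.* Let $\sigma=\{\tau-2-r^{-1}\log(m+1)\}_+$, so that $\tau-\sigma\le C\log(m+2)$. Define $G$ by $G(0)=0$ and

$$G'(u)=\exp\{\gamma u+\Delta(u-\sigma)_+-\Delta(-u)_+\}.$$

On a window $[u,u+3]$ that misses $(0,\sigma)$, the function $G$ is an exact GPD quantile function with index $\gamma'$. On the other windows its error in (5), with $a=G'(u)$, is $O(\Delta)G'(u)$. There $e^{-rs}\ge\varepsilon$ by (12). Thus $G$ satisfies (5) with index $\gamma'$ and constant $Cc_0$.

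For $u>0$ put $f=G/h$. Since $f(u)$ is the average of $G'/h'$ over $[0,u]$ with respect to $dh$, we have $1\le f(u)\le e^{\Delta(u-\sigma)_+}$ and

$$0\le\frac{f'h}{G'}=\frac1{h(u)}\int_0^u\big\{1-e^{-\Delta[(u-\sigma)_+-(v-\sigma)_+]}\big\}\,dh(v)\le\Delta\min\Big\{(u-\sigma)_+,\frac1{\gamma_+}\Big\},\tag{13}$$

with $1/0=\infty$. For either sign of $\gamma$, the right side is at most $C\eta$ when $u\le\tau$. If $\gamma<0$, integrating (13) gives

$$f(\infty)-1\le C\Delta,\qquad f(\infty)-f(\tau-1)\le C\eta e^{\gamma\tau}.$$

*Step 2: factorizing $G$.* Define a non-decreasing function $M$, equal to $1$ on $u\le0$, as follows.

- If $\gamma>0$, let $M(u)=f(u\wedge\tau)$.
- If $\gamma<0$, let $M=f$ on $(0,\tau-1]$ and $M=f(\infty)$ on $[\tau,\infty)$, and interpolate linearly between.

Put $G_0=G/M$ and $\phi=h^{-1}\circ G_0$, so that $\phi'=G_0'/(1+\gamma G_0)$. The bounds of Step 1 give $M'G_0\le C\eta G'$ on $(0,\tau)$, and $M-1\le C\Delta\min(u,1)$ if $\gamma<0$. For either sign, we claim that

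$$\phi'=1+O(\Delta|u|)\ \text{ on }[-3,0],\qquad\phi'=1\ \text{ on }(0,\tau-1),\qquad\phi'=1+O(\eta)\ \text{ on }(\tau-1,\infty).\tag{14}$$

The first two statements are immediate, since $G_0=h_{\gamma'}$ and $G_0=h$ on the respective intervals.

If $\gamma>0$, then $\phi'=1$ up to $\tau$. For $u>\tau$, with $D=G(u)-G(\tau)$,

$$\phi'=\frac{G'(\tau)+\gamma'D}{f(\tau)h'(\tau)+\gamma D}.$$

This is $1+O(\eta)$, because $fh'/G'=1-f'h/G'$.

If $\gamma<0$, then $G_0(\infty)=h(\infty)$, so $\phi'=\gamma'/\gamma$ for $u>\tau$. On $[\tau-1,\tau]$ both $f'$ and $M'$ are $O(\eta e^{\gamma\tau})$. Hence so are $G_0-h$ and $G_0'-h'$, while $h'=1+\gamma h\asymp e^{\gamma\tau}$. This proves (14).

It follows in particular that $1-1/M\le C\Delta G_0$ for $u>0$.

*Step 3: replacing $M$ by a staircase.* Let $m_0$ be a large constant, and suppose first that $m\ge m_0$. Put $u_0=\max\{\sigma,(m+1)^{-1/2}\}$. For $i\ge1$, cut $[\tau-i,\tau-i+1]$ into $\lceil r(m+1)e^{-ri}/4\rceil$ equal pieces. Let $u_1<\dots<u_J=\tau$ be the endpoints that exceed $u_0$. Then

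$$J+1\le(m+1)/4+C\log(m+2)\le m/2.$$

The piece containing $u$ has length at most $\min\{1,\ Ce^{r(\tau-u)}/(m+1)\}$.

Set $\widehat M=1$ for $u\le u_0$ and $\widehat M=M(u_i)$ on $(u_i,u_{i+1}]$, where $u_{J+1}=\infty$. Let $F_1$ have quantile function $q_1(s)=\widehat M(u)G_0(u)$. This function is increasing and piecewise $C^1$ with positive derivative, so $F_1$ is absolutely continuous. We claim that

$$0\le G-\widehat MG_0=(M-\widehat M)G_0\le C\eta\,\frac{e^{r(\tau-u)}}{m+1}\,G'(u).\tag{15}$$

The difference vanishes for $u\le\sigma$ and for $u>\tau$. On $(\sigma,u_0]$ it is $O(\Delta u^2)=O(\eta/(m+1))$.

On the pieces it is bounded by $C\eta G'(u)$ times the length of the piece. For $u\le2$ this follows from $M'\le C\Delta$, $G_0\le C$ and $G'\asymp1$. For $u>2$ it follows from $M'G_0\le C\eta G'$, since $G_0$ and $G'$ vary by bounded factors on a piece. This proves (15). By (12), (15) and Step 1, $F_1\in\mathcal F_{\gamma'}$ for small $c_0$.

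If $m<m_0$, take $\widehat M\equiv1$. Then $q_1=G_0$ is an exact GPD quantile function with index $\gamma'$ on windows starting at $u\ge\tau$ or $u\le-3$. On the other windows its relative error is $O(\eta)$ by (14), while $e^{-rs}\ge\varepsilon/m_0$. Again $F_1\in\mathcal F_{\gamma'}$.

*Step 4: closing the gaps.* Let $\xi=S_{[k+1]}-\log(n/k)$. By (2), $|\xi|\le Ck^{-1/2}$ with probability at least $15/16$. We have $k\ge\ell\ge(m+1)/(2\varepsilon)$. So on this event, for small $\varepsilon_0$, the threshold is $x=G_0(\xi)$, and $|x|\le G_0(u)/2$ wherever $\widehat M(u)\ne1$.

Let $\Psi(v)$ be the absolutely continuous part of $\log\{(\widehat MG_0)(\xi+v)-x\}$. Replace $Y_j$ by $j\{\Psi(V_j)-\Psi(V_{j+1})\}$. This changes only the responses that straddle a jump of $\widehat M$, and there are at most $m/2$ of them.

Put $\kappa=\eta k^{-1/2}$ and

$$z(v)=h\big(\phi(\xi+v)-\phi(\xi)\big)=\frac{G_0(\xi+v)-x}{1+\gamma x}.$$

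Using $1-1/\widehat M\le C\Delta G_0$, we find

$$\frac{\Psi'}{(\log z)'}=\frac{G_0-x}{G_0-x/\widehat M}=1+O(\kappa).$$

Let $z_*=1$ if $\gamma>0$, and $z_*=z(\infty)=1/|\gamma|$ if $\gamma<0$. We may choose the additive constant in $\Psi$ so that $\Psi=\log z+R$ with $|R|\le C\kappa|\log(z/z_*)|$.

Then $\chi=h^{-1}(ze^R)$ is an increasing bijection of $[0,\infty)$ with $L\circ\chi=\Psi$. Since $L'=\gamma+1/h$,

$$\chi'(v)=\phi'(\xi+v)\,\{1+O(\kappa)\}\,\frac{\gamma+1/z}{\gamma+e^{-R}/z}.$$

The logarithm of the last factor is $O(\kappa)\{1+\log_+(1/z)\}$. For $\gamma>0$, this holds because $\log(\gamma+e^{-y})$ has derivative of modulus $1/(1+\gamma e^y)$. For $\gamma<0$, put $y=\log(z_*/z)$. The factor is then $(e^y-1)/(e^{y-R}-1)$, and $\log(e^y-1)$ has derivative at most $1+1/y$.

Finally, $z(v)\ge c\min(v,1)$. So (14) gives (11) with $t=\tau-1-\xi\ge1$, and $ke^{-t}\le C\ell$. $\square$

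## Appendix B: Proof of Lemma 2

Put $v_j=y+\sum_{i=j+1}^\nu1/i$ and $b_j=1+1/v_j$, so that $b_j\le2\nu/(\nu-j)$. We couple $D_j=L(V_j)-L(V_{j+1})$ with independent exponential variables of means $L'(v_j)/j$. We proceed from $j=\nu-1$ downwards and use a maximal coupling at each step.

If a lifetime $D$ has hazard rate $\mu_1$, its total variation distance from one with hazard rate $\mu_2$ is at most $E\int_0^D|\mu_1-\mu_2|$. To see this, generate both from one planar Poisson process. Given the lower order statistics, $V_j$ has hazard rate $j\mu$. The conditional probability of a mismatch at step $j$ is therefore at most

$$E\Big[\int_{V_{j+1}}^{V_j}j\,\Big|\mu(v)-\frac{L'(v)}{L'(v_j)}\Big|\,dv\ \Big|\ V_{j+1}\Big].$$

Let $w_j=b_j|V_{j+1}-v_j|$. If $w_j\le1/2$, then $V_{j+1}\ge v_j/2$. On $[v_j/2,\infty)$ we have $0\le-(\log L')'=1/h\le Cb_j$. Hence $|1-L'(v)/L'(v_j)|\le Cb_j|v-v_j|$ for all $v\ge V_{j+1}$.

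Also, $V_j-V_{j+1}$ is stochastically smaller than an exponential variable with mean $2/j$. So the mismatch probability is at most $C(\eta+w_j+b_j/j)$. This bound is trivial when $w_j>1/2$.

By Rényi's representation, $Z=\int_y^{V_{j+1}}\mu$ has mean $v_j-y\le\log(\nu/j)$ and variance at most $1/j-1/\nu$. Moreover $|V_{j+1}-y-Z|\le2\eta Z$. Therefore

$$Ew_j\le2\eta\Big(1+\log\frac\nu j\Big)+2\Big(\frac1j+\frac1{\nu-j}\Big)^{1/2},\qquad\frac{b_j}j\le\frac2j+\frac2{\nu-j}.$$

Summing over $j<\nu$ gives $C(\eta\nu+\sqrt\nu)$. $\square$
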